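# Efficient empirical likelihood and optimal incomplete block designs in the nonparametric model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, MacEachern and Peruggia constructed simultaneous empirical likelihood intervals for block designs, assuming only that the blocks are independent, identically distributed vectors observed in part. We determine how precise inference in this model can be, and which designs make it most precise. For every design and every block distribution with a nonsingular covariance matrix, we find the local minimax bound and attain it by empirical likelihood. No complete block, density or smoothness is needed.

For block size $b\ge3$, the classical optimality of balanced incomplete block designs then fails. Over distributions with conditionally independent, identically distributed errors, the only design that is always optimal uses every possible block equally often. The worst-case efficiency of a Steiner system, relative to designs with the *same* block size, equals Yates's efficiency factor. Near-optimality is characterized by balance together with one new design parameter. With $r$ distinct blocks per treatment, the smallest worst-case loss of efficiency has order $r^{-1/(b-1)}$.

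**Keywords:** Block design; Inter-block information; Local asymptotic minimaxity; Simultaneous confidence intervals; Universal optimality.

**AMS Subject Classification:** 62K05; 62K10; 62G15; 62G20.

## 1. Introduction

Two classical results govern experiments in incomplete blocks. Contrasts should be estimated by combining intra-block and inter-block information (Yates 1936, 1940). A balanced incomplete block design, when one exists, is optimal under all the usual criteria (Kiefer 1975; Bailey and Cameron 2011). Both results belong to the additive linear model, where a design matters only through the concurrences of pairs of treatments.

Kim, MacEachern and Peruggia (2021) dispense with that model. They treat each block as a partly observed draw from an arbitrary distribution, and calibrate empirical likelihood statistics by a multivariate chi-square limit. Their intervals remain valid when additivity, normality or equal variances fail. However, the intervals are centred at raw treatment means, and in their simulations they are longer than mixed-model intervals when the mixed model holds. It is natural to ask whether this loss is necessary, and whether balanced designs are still the right designs.

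The first question is one of semiparametric efficiency. Robins, Rotnitzky and Zhao (1994) and Berrett (2024) treat general patterns of missing data when complete observations are available. An incomplete block design has none, so the joint distribution is not identified. Bickel, Ritov and Wellner (1991) and Peng and Schick (2005) treat bivariate distributions with known or equal marginals. We borrow their use of projections on marginal constraints, and the idea of a growing set of control variates (see also Portier and Segers 2019).

On the second question, Koo and Pashley (2024) study linear estimators for incomplete block designs under treatment effect heterogeneity. Balance beyond pairs is known to matter when treatments in a block interfere (Raghavarao and Zhou 1998). We know of no theory of optimal block designs based on the nonparametric information bound.

We answer both questions. The loss is unnecessary: a modified empirical likelihood is efficient at every distribution, and it matches the mixed model under normality. Balanced designs, by contrast, are no longer optimal. Two blocks that share several treatments can exchange nonlinear information about the block effects, and pairwise concurrences do not record this. The phenomenon requires no interference and already occurs under additive block effects with skewed errors.

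Section 2 defines the information bound and the design criteria. Section 3 develops efficient inference, and Section 4 gives the design theory. Section 5 contains examples and Section 6 a discussion. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. General block designs

There are $p$ treatments and $n$ nonrandom blocks $S_1,\dots,S_n\subseteq\{1,\dots,p\}$. The vectors $X_1,\dots,X_n\in\mathbb R^p$ are independent and identically distributed (i.i.d.) with law $P$, mean $\theta$ and covariance matrix $\Sigma$. We observe $X_{ik}$ for $k\in S_i$. The model $\mathcal P$ consists of all laws with finite second moments.

A *design* is a vector $\pi$ of positive probabilities on a collection $\mathcal S$ of distinct blocks that cover the treatments. We put $\pi_S=0$ outside $\mathcal S$ and $\rho_k=\sum_{S\ni k}\pi_S$. The corresponding proportions among $S_1,\dots,S_n$ are $\hat\pi_S$ and $\hat\rho_k$.

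**Condition 1.** $P\in\mathcal P$, and $\Sigma$ is positive definite.

**Condition 2.** The collection $\mathcal S$ is fixed, has at least two members and contains every $S_i$. Moreover, $\hat\pi\to\pi$.

### 2.2. Transfers between blocks

Let $\mathcal H$ be the Hilbert space of families $f=(f_S)_{S\in\mathcal S}$, where $f_S$ is a square integrable function of $x_S$, with
$$\langle f,g\rangle=\sum_S\pi_SE(f_Sg_S).$$
The raw-mean estimator of $a^\top\theta$ corresponds to the family
$$u^a_S=\sum_{k\in S}a_k(x_k-\theta_k)/\rho_k .$$

Let $S\ne S'$, and let $h$ be a square integrable function of $x_{S\cap S'}$, a constant if the blocks are disjoint. The *transfer* of $h$ is the family with $f_S=h/\pi_S$, $f_{S'}=-h/\pi_{S'}$ and all other entries zero. Its sample version is a difference of two averages of $h$, so it estimates zero without bias.

Let $\mathcal N$ be the closed span of the transfers. Its orthogonal complement $\mathcal C$ consists of the *consistent* families, those with
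$$E(g_S\mid X_{S\cap S'})=E(g_{S'}\mid X_{S\cap S'})\quad\text{for all }S,S'.$$
For $g\in\mathcal C$, the number $t_k(g)=E\{g_S(X_k-\theta_k)\}$ is the same for all $S\ni k$, and $\langle u^a,g\rangle=a^\top t(g)$.

**Definition 1.** The symmetric matrix $V=V(\pi,P)$ is defined by
$$a^\top Va=\min_{f\in u^a+\mathcal N}\|f\|^2=\max_{g\in\mathcal C}\{2a^\top t(g)-\|g\|^2\}.\tag{1}$$

Both extrema are attained only at $\psi^a$, the projection of $u^a$ on $\mathcal C$, and $t(\psi^a)=Va$. Matrices indexed by a block are padded with zeros when necessary.

**Lemma 2.1.** *Assume Condition 1.*

(i) *Let $f_S=\sum_{T\subseteq S}f_{S,T}(x_T)$, with square integrable terms. Suppose that $\sum_{S\supseteq T}\pi_Sf_{S,T}$ equals $a_k(x_k-\theta_k)$ for $T=\{k\}$ and vanishes for all other $T$. Then $f\in u^a+\mathcal N$.*

(ii) *We have $\Sigma\preceq V\preceq(\sum_S\pi_S\Sigma_S^{-1})^{-1}$, with equality on the right when $P$ is normal.*

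The matrix on the right is the covariance of generalized least squares with $\Sigma$ known.

### 2.3. Design criteria

When comparing designs, we take all blocks to have size $b$, with $3\le b<p$. Let $\Gamma$ be the projection on contrasts and $\Gamma_S$ the projection on contrasts within $S$. The average variance of the pairwise comparisons, multiplied by $b/\{2(p-1)\}$, is
$$A(\pi,P)=b\operatorname{tr}(\Gamma V)/(p-1)^2 .$$

Let $\mathcal P_0\subset\mathcal P$ consist of the laws under which $X_k=\theta_k+\xi_k$, where the $\xi_k$ have mean zero, are i.i.d. given a latent block state $U$, and satisfy $\sigma^2=E\operatorname{Var}(\xi_1\mid U)>0$. This class contains the linear mixed model with arbitrary laws of finite variance for the block effects and errors. It only specifies where designs are compared. Inference must remain valid throughout $\mathcal P$.

The *unreduced* design $\pi^*$ is uniform on all subsets of size $b$. Define
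$$\operatorname{eff}(\pi)=\inf_{P\in\mathcal P_0}A(\pi^*,P)/A(\pi,P).$$

The classical information matrix is $C=\sum_S\pi_S\Gamma_S$, which has trace $b-1$. Put
$$\delta(\pi)=\frac{(b-1)\operatorname{tr}C^+}{(p-1)^2}-1,\qquad \operatorname{eff}_0(\pi)=\frac{p(b-1)}{b(p-1)\{1+\delta(\pi)\}},$$
with $\delta=\infty$ for a disconnected design. Then $\delta\ge0$, with equality exactly for balanced designs. The number $\operatorname{eff}_0$ is Yates's efficiency factor, which compares $\pi$ with complete blocks.

**Definition 2.** For $|T|=b-1$, let $\pi(T)=\sum_{S\supset T}\pi_S$. If $\pi(T)>0$, let $q_T\in\mathbb R^p$ have entries $q_T(k)=\pi_{T\cup\{k\}}/\pi(T)$ for $k\notin T$ and zero otherwise. The *return probability* of the design is
$$\kappa(\pi)=b^{-1}\sum_T\pi(T)|q_T|^2 .$$

To interpret it, draw a block, delete one treatment at random, and refill the block from the conditional distribution given what remains. Then $\kappa$ is the chance that the deleted treatment returns. It is $1$ for a Steiner system and $1/(p-b+1)$ for $\pi^*$.

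## 3. Efficient inference for general block designs

### 3.1. The information bound

Write $d(P,Q)=\int(1+|x|^2)\,d|P-Q|$. A *loss* is a bounded function $\ell\ge0$ whose sublevel sets are closed, convex and symmetric. One example is the indicator that a family of fixed-width intervals fails to cover.

**Theorem 3.1.** *Assume Condition 1.*

(i) *Under Condition 2, every estimator sequence $\tilde\theta_n$, loss $\ell$ and $\varepsilon>0$ satisfy*
$$\liminf_{n\to\infty}\ \sup_{d(Q,P)\le\varepsilon}E_Q\,\ell\big(\sqrt n\{\tilde\theta_n-\theta(Q)\}\big)\ \ge\ E\ell(Z),\qquad Z\sim N(0,V).$$

(ii) *Fix $n$. Among estimators of $a^\top\theta$ that are unbiased and have finite variance throughout $\mathcal P$, the infimum of the variance at $P$ is $a^\top V(\hat\pi,P)a/n$.*

### 3.2. Efficient empirical likelihood

Enumerate the transfers of the constant $1$ and of indicators of rectangles with rational vertices, using the weights $\hat\pi$. Choose $J\to\infty$ with $J^6/n\to0$. Let $H_i\in\mathbb R^J$ contain the values of the first $J$ transfers at block $i$.

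*Step 1.* Let $\bar X$ be the vector of raw treatment means, and put $\hat U_{ik}=1(k\in S_i)(X_{ik}-\bar X_k)/\hat\rho_k$.

*Step 2.* Compute
$$\hat B=\Big(\frac1n\sum_i\hat U_iH_i^\top\Big)\Big(\frac1n\sum_iH_iH_i^\top+\frac1JI\Big)^{-1},\qquad W_i=\bar X+\hat U_i-\hat BH_i .$$
Let $\hat\theta$ and $\hat V$ be the sample mean and covariance matrix of the $W_i$.

*Step 3.* For nonzero vectors $a_1,\dots,a_m$, let $l_j(x)$ be minus twice the log empirical likelihood ratio for the hypothesis that the $a_j^\top W_i$ have mean $x$.

*Step 4.* Fix $1\le v\le m$. Let $\hat c$ be the $1-\alpha$ quantile of the $v$th largest of $(a_j^\top Z)^2/(a_j^\top\hat Va_j)$, where $Z\sim N(0,\hat V)$. Report $I_j=\{x:l_j(x)\le\hat c\}$.

The last step is the asymptotic Monte Carlo calibration of Kim et al. (2021).

**Theorem 3.2.** *Assume Conditions 1 and 2, and let the data have law $P_n$ with $d(P_n,P)\to0$. There are matrices $V_n$, with $\Sigma+o(1)\preceq V_n\preceq V+o(1)$, such that the following hold.*

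(i) *$V_n^{-1/2}\sqrt n\{\hat\theta-\theta(P_n)\}\to N(0,I)$ in distribution, and $\hat V-V_n\to0$ in probability. If $P_n=P$, then $V_n\to V$.*

(ii) *The probability that at least $v$ intervals miss their targets tends to $\alpha$. The endpoints of $I_j$ are*
$$a_j^\top\hat\theta\pm(\hat c\,a_j^\top V_na_j/n)^{1/2}+o_P(n^{-1/2}).$$

(iii) *The estimator $\hat\theta$ attains the bound in Theorem 3.1(i) as $\varepsilon\to0$.*

## 4. Optimal designs

### 4.1. Balance is not enough

**Theorem 4.1.** *Let $3\le b<p$.*

(i) *At every $P\in\mathcal P_0$, the design $\pi^*$ minimizes $A$. Its information matrix $(\Gamma V\Gamma)^+$ is a multiple of $\Gamma$ and has maximal trace, so $\pi^*$ is universally optimal in Kiefer's sense.*

(ii) *There is a $P\in\mathcal P_0$ with binary responses such that $A(\pi,P)>A(\pi^*,P)$ for every $\pi\neq\pi^*$.*

(iii) *Every design satisfies $\operatorname{eff}(\pi)\ge\operatorname{eff}_0(\pi)$. Equality holds if distinct blocks share at most one treatment. In that case the infimum is approached within the linear mixed model, with normal block effects and gamma errors.*

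*Remark 1.* In the linear theory, the efficiency factor of a balanced design is the unavoidable price of small blocks. By part (iii), for a Steiner system with pairwise concurrence one, all of that price can be due to the choice of blocks.

### 4.2. Characterization of efficient designs

For $P\in\mathcal P_0$, let
$$\mu(\xi_2,\dots,\xi_b)=E(\xi_1\mid\xi_2,\dots,\xi_b),\qquad \tau^2=E(\xi_1-\mu)^2 .$$
Conditioning on $U$, and predicting by the mean of the other plots, give $\sigma^2\le\tau^2\le b\sigma^2/(b-1)$.

Consider the square integrable functions of $(\xi_1,\dots,\xi_b)$ that omit at least one of $\xi_2,\dots,\xi_b$. Let $\omega$ be the squared distance from $\mu$ to their closed span. Thus $\omega$ measures the highest-order interaction in the best predictor of one plot from the rest of its block.

**Theorem 4.2.** *For every design and every $P\in\mathcal P_0$,*
$$\tau^2+\frac{\omega}{b}\,\kappa(\pi)\ \le\ A(\pi,P)\ \le\ \tau^2+12\sigma^2\{\delta(\pi)+\kappa(\pi)\}.\tag{2}$$
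*For some $c_b>0$ depending only on $b$,*
$$\max\{1+\delta,\ (1-p^{-1})(1+c_b\kappa)\}\ \le\ 1/\operatorname{eff}(\pi)\ \le\ 1+12(\delta+\kappa).\tag{3}$$
*In particular, for fixed $b$ and $p\to\infty$, we have $\operatorname{eff}(\pi)\to1$ if and only if $\delta(\pi)\to0$ and $\kappa(\pi)\to0$.*

### 4.3. The number of distinct blocks

The number of distinct blocks is often limited, for instance when each is a version of a questionnaire (Raghunathan and Grizzle 1995). The linear theory allows this number to be reduced at no cost if balance is kept (Foody and Hedayat 1977). Here there is a cost, and its order can be determined.

**Theorem 4.3.** *There are $c,c'>0$, depending only on $b$, with the following property. If $2\le r\le cp^{b-1}$, then*
$$c\,r^{-1/(b-1)}\ \le\ 1-\sup_{|\mathcal S|\le rp/b}\operatorname{eff}(\pi)\ \le\ c'\,r^{-1/(b-1)} .$$

Within this range, efficiency $1-\varepsilon$ requires, and is achieved with, a number of distinct blocks of order $p\,\varepsilon^{-(b-1)}$. The designs constructed in the proof are not balanced. Each treatment lies in two small groups, every block within a group is used, and the groups overlap along an expander graph.

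### 4.4. Many treatments and little repetition of blocks

Theorem 3.2 repeats each distinct block many times. The next result shows that the gain from a good design does not depend on such repetition.

**Theorem 4.4.** *Fix $b$ and the law of the conditionally i.i.d. sequence $(\xi_k)$, and let $p\to\infty$. Take a list of $n/2$ blocks with empirical distribution $\pi$, and run the list twice. For an estimator $\tilde\theta$ of $\Gamma\theta$, put*
$$\mathcal R=nb(p-1)^{-2}E|\tilde\theta-\Gamma\theta|^2 .$$

(i) *Every estimator that is unbiased with finite variance throughout $\mathcal P$ has $\mathcal R\ge\tau^2+\omega\kappa(\pi)/b$.*

(ii) *If $n/p\to\infty$ and $\delta(\pi)+\kappa(\pi)\to0$, there is such an estimator, constructed from the data and the design alone, with $\mathcal R\to\tau^2$.*

## 5. Illustrations

Scenario S1-1 of Kim et al. (2021) has five treatments, blocks of size two, and standard normal block effects and errors. With replication $r$, a difference of raw means has variance $7/(2r)$. By Lemma 2.1, the efficient variance is $8/(3r)$. The limiting cutoffs agree by symmetry, so Theorem 3.2 multiplies the limiting interval lengths by $(16/21)^{1/2}\approx0.87$. This accounts for nearly all of the gap between the average lengths $1.148$ and $0.993$ that they report for empirical likelihood and the mixed model at $n=200$.

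Next take seven treatments and 35 blocks of size three. One may use all 35 triples, or five copies of the Fano plane. The two designs have identical replications and concurrences, so the linear theory cannot distinguish them. By Theorem 4.1, the first is always optimal, while the second has worst-case efficiency $7/9$.

A substantial loss does not require an extreme distribution. Take $b=3$ and centred standard exponential errors. Predicting $\xi_1$ by $\min(\xi_2,\xi_3)+1/2$ gives $\tau^2\le5/4$. For a Steiner triple system, the proof of Theorem 4.1 gives $A\to3/2$ as the variance of the normal block effects grows. For large $p$, the Steiner system therefore needs at least about 20% more blocks than the unreduced design.

## 6. Discussion

The nonparametric block model costs no first-order precision when the normal mixed model holds. Elsewhere it can offer more precision than any linear analysis, and the amount depends on how the blocks overlap.

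The results have several limits. The design comparisons are made in $\mathcal P_0$, and a known pattern of unequal variances would favour other designs. The constants in Theorems 4.2 and 4.3 are not sharp. The simultaneous intervals are proved valid for fixed $p$, while Theorem 4.4 concerns point estimation. Small-sample calibration and a data-driven choice of $J$ remain to be studied.

## Appendix

For a square integrable function $s$ on $\mathbb R^p$, write $g^s_S=E(s\mid X_S)$. This family is always consistent. The squared norm of a vector-valued family is summed over its coordinates.

**Proof of Lemma 2.1.** The family $u^a$ satisfies the identities in (i). Hence $f-u^a$ is a sum over $T$ of families of functions of $x_T$ with weighted sum zero. Each such family is a sum of transfers, which proves (i).

For $s=a^\top(X-\theta)$ we have $t(g^s)=\Sigma a$ and $\|g^s\|^2\le a^\top\Sigma a$. So (1) gives $V\succeq\Sigma$.

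Let $w=(\sum_S\pi_S\Sigma_S^{-1})^{-1}a$ and $f_S=w_S^\top\Sigma_S^{-1}(x_S-\theta_S)$. Part (i) applies, and $\|f\|^2=a^\top w$. Under normality, $f=g^s$ for $s=w^\top\Sigma^{-1}(X-\theta)$. Then $f$ is consistent and so equals $\psi^a$. ∎

**Proof of Theorem 3.1.** A consistent family need not be a limit of scores at $P$. We first move to a nearby law at which it is.

For a partition $\Pi$ of the treatments, let $P_\Pi$ be the product of the marginals of $P$ on the parts of $\Pi$. For $0<\eta<1$, let $Q=Q_\eta$ equal $(1-\eta)P$ plus $\eta$ times the average of all the $P_\Pi$. Then $Q$ has the same univariate marginals as $P$, and $d(Q,P)=O(\eta)$. Since $Q\ge(1-\eta)P$, the minimum in (1) gives
$$V(\pi,Q)\succeq(1-\eta)V(\pi,P).\tag{4}$$

We claim that, under $Q$, the families $g^s$ with $s$ bounded are dense in $\mathcal C$. Let $f$ be orthogonal to all of them, so that $\sum_S\pi_Sf_S=0$ almost surely. For a set $B$ of treatments, let $I_B$ integrate out the coordinates outside $B$ against their univariate marginals. The measure $Q_B\otimes\bigotimes_{k\notin B}P_k$ is a mixture of the $P_\Pi$, and so is at most a constant times $Q$. By Jensen's inequality, $I_B$ is a bounded operator on $L^2(Q)$.

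The Hoeffding components
$$f_{S,T}=\sum_{B\subseteq T}(-1)^{|T\setminus B|}I_Bf_S$$
are therefore square integrable. They vanish unless $T\subseteq S$, and their sum over $T$ is $f_S$. By linearity, $\sum_S\pi_Sf_{S,T}=0$ for each $T$. Lemma 2.1(i) with $a=0$ gives $f\in\mathcal N$, proving the claim. Since $\langle\psi^a,1\rangle=0$ and $\langle g^s,1\rangle=Es$, the functions $s$ used to approximate $\psi^a$ may be taken centred.

For bounded centred $s$, consider the laws $(1+s/\sqrt n)Q$. Block $i$ has likelihood ratio $1+g^s_{S_i}/\sqrt n$, and the mean is $\theta+t(g^s)/\sqrt n$. These experiments are locally asymptotically normal with information $\|g^s\|^2$.

We apply the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5). It bounds the limiting maximal risk below by the risk of a centred normal vector, whose covariance is the Gram matrix of the parameter's gradients in the closed space of scores. By the claim, these gradients are the $\psi^a$, and the covariance is $V(\pi,Q)$. For small $\eta$ and large $n$, each of the laws used lies within distance $\varepsilon$ of $P$. By (4) and Anderson's inequality, the risk bound is at least $E\ell(\sqrt{1-\eta}\,Z)$. Letting $\eta\to0$ proves (i).

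For (ii), take $\pi=\hat\pi$ and let $\hat\phi$ be unbiased for $a^\top\theta$. Differentiating its mean along $(1+xs)Q$ at $x=0$ gives
$$\operatorname{Cov}_Q\Big(\hat\phi,\sum_ig^s_{S_i}\Big)=a^\top t(g^s).$$
The Cauchy–Schwarz inequality, the claim and (4) yield $n\operatorname{Var}_Q\hat\phi\ge(1-\eta)a^\top V(\pi,P)a$. The left side is a polynomial in $\eta$, so we may let $\eta\to0$.

Conversely, let $h$ be a finite sum of bounded transfers. Adding its sample average to the raw-mean estimator preserves unbiasedness and gives variance at most $\|u^a+h\|^2/n$. Such $h$ are dense in $\mathcal N$. ∎

**Proof of Theorem 3.2.** Expectations are under $P_n$, and $\theta_n=\theta(P_n)$. Define $U_i$ as $\hat U_i$ with $\theta_n$ in place of $\bar X$. Let $B_n$ minimize
$$n^{-1}\sum_iE|U_i-BH_i|^2+\|B\|^2/J,$$
where the matrix norm is the Frobenius norm. Put $\psi_i=U_i-B_nH_i$ and $V_n=n^{-1}\sum_iE\psi_i\psi_i^\top$. Comparison with $B=0$ gives $\|B_n\|=O(J^{1/2})$. Also $\max_i|H_i|=O(J^{1/2})$ and $\sum_iEH_i=0$.

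The row $a^\top B_n$ solves the corresponding scalar ridge problem. Compare it with a fixed, finitely supported coefficient vector. Since the enumerated transfers span a dense subspace of $\mathcal N$, we obtain $\limsup a^\top V_na\le a^\top Va$ for every $a$. By (1) and Lemma 2.1,
$$V_n\succeq V(\hat\pi,P_n)\succeq\Sigma+o(1).$$
The maximum in (1) shows that $V(\hat\pi,P)\to V$, because the two norms agree up to factors tending to one. This proves the assertions about $V_n$.

The two sample averages in Step 2 differ from their population versions by $O_P(\sqrt{J/n})$ and $O_P(J/\sqrt n)$. The inverse matrix has operator norm at most $J$. Hence $\|\hat B-B_n\|=O_P(J^{5/2}/\sqrt n)$. Since $|n^{-1/2}\sum_iH_i|=O_P(J^{1/2})$ and $J^3/\sqrt n\to0$,
$$\sqrt n(\hat\theta-\theta_n)=n^{-1/2}\sum_i\psi_i+o_P(1),\qquad \max_i|W_i-\theta_n-\psi_i|=o_P(1).\tag{5}$$

The normal equations give $n^{-1}\sum_iE\psi_iH_i^\top=B_n/J\to0$. For the constant transfers, this says that the means of $\psi_i$ in different block types differ by $o(1)$. As $\sum_iE\psi_i=0$, all these means tend to zero.

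The variables $|U_i|^2$ are uniformly integrable, and $\max_i|B_nH_i|=O(J)=o(\sqrt n)$. So the $\psi_i$ satisfy Lindeberg's condition. This gives the central limit theorem, the weak law for their second moments, and $\max_i|\psi_i|=o_P(\sqrt n)$. With (5), it proves (i).

Fix $x$ and put $y_i=a_j^\top(W_i-\theta_n)-x/\sqrt n$. Then
$$\bar y=O_P(n^{-1/2}),\qquad \max_i|y_i|=o_P(\sqrt n),\qquad n^{-1}\sum_iy_i^2=a_j^\top V_na_j+o_P(1).$$
The $y_i$ take both signs with probability tending to one, since otherwise $n^{-1}\sum y_i^2\le|\bar y|\max|y_i|$. Under these conditions, the usual expansion (Owen 2001, Section 11.2; Hjort, McKeague and Van Keilegom 2009, Theorem 2.1) gives
$$l_j(a_j^\top\theta_n+x/\sqrt n)=n\bar y^2/(a_j^\top V_na_j)+o_P(1).$$
Convexity of $l_j$ then gives the endpoints.

Pass to a subsequence on which $V_n\to V'$. The limiting $v$th largest statistic is a chi-square variable times an independent positive variable. Its distribution function is therefore continuous and strictly increasing on $(0,\infty)$. Thus $\hat c$ converges to its $1-\alpha$ quantile, which proves (ii). Since $0\prec V'\preceq V$ along every such subsequence, Anderson's inequality proves (iii). ∎

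The remaining proofs use the prediction residuals $R_{S,k}=\xi_k-\mu(\xi_{S\setminus k})$.

**Lemma A.1.** *For $P\in\mathcal P_0$,*
$$\frac{p\,\sigma^2}{p-1}\le A(\pi^*,P)\le\frac{p\,\tau^2}{p-1},\qquad A(\pi,P)\le\frac{b\,\sigma^2(1+\delta)}{b-1}.$$

*Proof.* Let $s=\sum_ka_k\{\xi_k-E(\xi_k\mid U)\}$. Then $t(g^s)=\sigma^2a$. Conditioning also on $U$ gives $E(g_S^s)^2\le\sigma^2\sum_{k\in S}a_k^2$. Optimizing over multiples of $g^s$ in (1) gives $a^\top V(\pi^*,P)a\ge p\sigma^2|a|^2/b$, which is the first inequality.

For $a=e_1-e_2$, define $(b/p)f_S$ to be $R_{S,1}$, $-R_{S,2}$, $\xi_1-\xi_2$ or $0$, according as $S$ contains only $1$, only $2$, both or neither. Under $\pi^*$, the terms involving $\mu$ cancel in pairs, so Lemma 2.1(i) applies. Moreover $\|f\|^2\le2p\tau^2/b$, which gives the second inequality.

For the third, use the intra-block family $f_S=a^\top C^+\Gamma_S\xi$ for a contrast $a$. Its squared norm is $\sigma^2a^\top C^+a$. ∎

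**Proof of Theorem 4.1.** (i) Translating the coordinates does not change $V$, so we may take $P$ exchangeable. Then $V(\pi^*,P)a=\nu a$ for all contrasts $a$ and some $\nu>0$. Let $\psi^a$ be the optimizer for $\pi^*$. Its restriction to the support of any design $\pi$ is consistent, with $t(\psi^a)=\nu a$.

Let $a$ range over an orthonormal basis of contrasts. By symmetry, $\sum_aE(\psi^a_S)^2$ is the same for all $S$, and so equals $\nu(p-1)$. Hence (1) gives
$$\operatorname{tr}\{\Gamma V(\pi,P)\}\ge\sum_a(2\nu-\|\psi^a\|_\pi^2)=\nu(p-1).\tag{6}$$
Applying (1) to the contrast $(\Gamma V\Gamma)^+a$ and the family $\psi^a/\nu$ also gives $a^\top(\Gamma V\Gamma)^+a\le\|\psi^a\|_\pi^2/\nu^2$. The trace of the information matrix is therefore at most $(p-1)/\nu$, its value at $\pi^*$.

(ii) With probability $\eta$, let all $X_k$ equal $1$. Otherwise let them be independent uniform signs. For $0<\eta<1$, this law lies in $\mathcal P_0$ and has full support on $\{-1,1\}^p$.

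Suppose equality holds in (6). Choose the basis to contain a multiple of $e_1-e_2$. Then $\psi=\psi^{e_1-e_2}$ is also the optimizer for $\pi$, so
$$\sum_S\pi_S\psi_S(x_S)=x_1-x_2\quad\text{on }\{-1,1\}^p.\tag{7}$$

Take $T$ of size $b-1$ containing neither $1$ nor $2$. Interchanging $1$ and $2$ changes the sign of $\psi$. Thus $\psi_S=0$ if $S$ contains neither treatment, and $\psi_{T\cup2}(y,x_T)=-\psi_{T\cup1}(y,x_T)$. Consistency under $\pi^*$ now forces $E(\psi_{T\cup1}\mid X_T)=0$.

We have $E(X_1\mid X_T=x_T)=\gamma\,1(x_T=\mathbf 1)$ with $\gamma>0$. Since $X_1$ is binary,
$$\psi_{T\cup1}=\{x_1-\gamma\,1(x_T=\mathbf 1)\}\,w(x_T)$$
for some function $w$. The coefficient of $\prod_{k\in T}x_k$ in its multilinear expansion is $-2^{1-b}\gamma\,w(\mathbf 1)$.

The projection $\psi$ is finite-dimensional and continuous in $\eta$ near zero. At $\eta=0$ it is the raw-mean family, for which $w=p/b$. The coefficient is therefore nonzero for small $\eta>0$, chosen independently of $\pi$.

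Since $|T|\ge2$, comparing this coefficient in (7) gives $\pi_{T\cup1}=\pi_{T\cup2}$. The same holds for every pair of treatments. Any two blocks are joined by a chain of such exchanges, so $\pi=\pi^*$.

(iii) The inequality follows from Lemma A.1. For the converse, let $\xi_k=\beta+\epsilon_k$, where $\beta$ is centred normal and the errors have mean zero and variance one.

Let $Kf(x)=E\{f(\xi_2)\mid\xi_1=x\}$. This operator is positive semidefinite, because the $\xi_k$ are conditionally i.i.d. Put
$$\chi(\xi_1)=\xi_1-E(\xi_2\mid\xi_1)=E(\epsilon_1\mid\xi_1),\qquad \varphi=\{I+(b-1)K\}^{-1}\chi .$$
As $\operatorname{Var}\beta\to\infty$, the law of $(\epsilon_1,\xi_1)$ approaches the product of its marginals in total variation. Truncating $\epsilon_1$ then shows that $\|\varphi\|_2\le\|\chi\|_2\to0$.

For $w\in\mathbb R^p$, with block averages $\bar w_S$, define
$$g_S=\sum_{k\in S}(w_k-\bar w_S)\xi_k+\bar w_S\sum_{k\in S}\varphi(\xi_k).$$
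Then $E(g_S\mid\xi_k)=w_k\chi(\xi_k)$ for $k\in S$, and $Eg_S=0$. If distinct blocks share at most one treatment, $g$ is therefore consistent. It has $t(g)=w$ and $\|g\|^2\to w^\top Cw$. By (1),
$$\liminf A(\pi,P)\ge b(1+\delta)/(b-1).\tag{8}$$

Now take $\epsilon_k=(G_k-\lambda)/\sqrt\lambda$, where the $G_k$ are gamma with shape $\lambda$ and unit scale. Predict $\xi_1$ by $\min(\xi_2,\xi_3)+\sqrt\lambda$. Whatever the variance of $\beta$,
$$\tau^2\le1+E\min(G_2,G_3)^2/\lambda\le1+E(G_2G_3)/\lambda=1+\lambda .$$
Combine this with (8) and Lemma A.1, and let $\lambda\to0$. We obtain $\operatorname{eff}\le\operatorname{eff}_0$. ∎

**Proof of Theorem 4.2.** Definition 2 gives
$$\sum_S\pi_S\sum_{k\in S}q_{S\setminus k}(k)=\sum_S\pi_S\sum_{k\in S}|q_{S\setminus k}|^2=b\kappa .\tag{9}$$
Also $q_{S\setminus l}(k)=0$ for distinct $k,l\in S$.

*Lower bound in (2).* Let $h(\xi_1;\xi_2,\dots,\xi_b)$ be the residual of $\mu$ after projection on the span defining $\omega$. It is symmetric in its last $b-1$ arguments and orthogonal to every function that omits one of them. Moreover,
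$$Eh^2=\omega,\qquad E\{h(\xi_1-\mu)\}=-\omega .$$
Put $h_{S,k}=h(\xi_k;\xi_{S\setminus k})$ and define the vector-valued family
$$g_S=\tau^{-2}\sum_{k\in S}\big(e_kR_{S,k}+b^{-1}q_{S\setminus k}h_{S,k}\big).$$

To check consistency, let $B$ be a proper subset of $S$. The conditional mean of $R_{S,k}$ given $\xi_B$ is zero if $k\notin B$. If $k\in B$, exchangeability shows that it does not depend on $S$. The conditional mean of $h_{S,k}$ is zero unless $B=S\setminus k$. In that case, both this conditional mean and its coefficient $q_B$ depend only on $B$. Thus every coordinate of $g$ is consistent.

Since $b\ge3$, each $h_{S,k}$ is orthogonal to every single $\xi_l$ with $l\in S$. Hence $t(a^\top g)=a$. By (9) and the Cauchy–Schwarz inequality,
$$\tau^4\|g\|^2\le b\tau^2-2\omega\kappa+\omega\kappa .$$
Use a common multiple of the families $a^\top g$ in (1), and sum over an orthonormal basis of contrasts. Optimizing the multiple gives $\operatorname{tr}(\Gamma V)\ge(p-1)^2/\|g\|^2$. Therefore
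$$A\ge\frac{b\tau^4}{b\tau^2-\omega\kappa}\ge\tau^2+\frac{\omega\kappa}b .$$

*Upper bound in (2).* Assume $\delta<\infty$. A bar over $\xi$ denotes an ordinary average. Put $D_T=\mu(\xi_T)-\bar\xi_T$. Then
$$ED_T^2=\frac{b\sigma^2}{b-1}-\tau^2\le\frac{\sigma^2}{b-1}.$$
For vectors $y_1,\dots,y_p$, let $y^T=\sum_kq_T(k)y_k$ and
$$\begin{aligned}F_S(y)&=\sum_{k\in S}\big(y_kR_{S,k}+y^{S\setminus k}D_{S\setminus k}\big)\\&=\frac b{b-1}\sum_{k\in S}y_k(\xi_k-\bar\xi_S)-\sum_{k\in S}(y_k-y^{S\setminus k})D_{S\setminus k}.\end{aligned}\tag{10}$$
The last sum belongs to $\mathcal N$, since $\sum_kq_T(k)(y_k-y^T)=0$ for each $T$.

Let $v_k=\{(b-1)/(p-1)\}C^+e_k$. The $\pi$-average of the linear term of $F(v)$ is $b\Gamma\xi/(p-1)$. Hence Lemma 2.1(i) gives $A\le\|F(v)\|^2/b$.

Let $Z$ be the matrix with columns $z_k=v_k-e_k$. The definition of $\delta$ gives
$$\operatorname{tr}(ZC)=0,\qquad \operatorname{tr}(ZCZ^\top)=(b-1)\delta .\tag{11}$$
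Write $F(v)=G+G'+F(z)$, where
$$G_S=\sum_{k\in S}e_kR_{S,k},\qquad G'_S=\sum_{k\in S}q_{S\setminus k}D_{S\setminus k}.$$
Then $\|G\|^2=b\tau^2$. Also $\langle G,G'\rangle=0$, because $E(R_{S,k}D_{S\setminus k})=0$ and $q_{S\setminus l}(k)=0$ for $l\ne k$.

To compute $\langle G,F(z)\rangle$, consider distinct $k,l\in S$. Averaging under $\pi$ replaces $z^{S\setminus l}$ by $z_l$, and
$$E\{R_{S,k}(R_{S,l}+D_{S\setminus l})\}=E\{R_{S,k}(\xi_l-\bar\xi_{S\setminus l})\}=-\tau^2/(b-1).$$
Consequently,
$$\langle G,F(z)\rangle=\tau^2\sum_S\pi_S\sum_{k\in S}\Big\{z_k(k)-\frac1{b-1}\sum_{l\in S\setminus k}z_l(k)\Big\}=\frac{b\tau^2}{b-1}\operatorname{tr}(ZC)=0 .$$

The vector $z^T$ minimizes $\sum_kq_T(k)|z_k-y|^2$ over $y$. Comparing it with the ordinary average of the $z_l$, $l\in T$, and using (11), we get
$$\sum_S\pi_S\sum_{k\in S}|z_k-z^{S\setminus k}|^2\le\frac{b^2\delta}{b-1}.\tag{12}$$

By (9), (11) and (12), the squared norms of $G'$ and of the two terms of $F(z)$ in the second line of (10) are at most
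$$\frac{b^2\sigma^2\kappa}{b-1},\qquad \frac{b^2\sigma^2\delta}{b-1},\qquad \frac{b^3\sigma^2\delta}{(b-1)^2}.$$
The squared norm of a sum of three terms is at most three times the sum of their squared norms. Since $b/(b-1)\le3/2$, we conclude that
$$\|F(v)\|^2/b\le\tau^2+12\sigma^2(\delta+\kappa).\tag{13}$$

*Proof of (3).* The upper bound follows from (13), since $A(\pi^*,P)\ge\tau^2\ge\sigma^2$.

For normal block effects and errors, let the block variance grow. Lemma 2.1(ii) gives $A(\pi,P)/A(\pi^*,P)\to1+\delta$.

Finally, take the binary law in the proof of Theorem 4.1(ii), with $\eta=1/2$. The multilinear expansion of its predictor contains the monomial $x_2\cdots x_b$. No sum of functions that each omit one of these variables contains that monomial, so $\omega>0$. Lemma A.1 and (2) complete the proof, with $c_b=\omega/(b\tau^2)$. ∎

**Proof of Theorem 4.3.** *Lower bound on the loss.* Let $r_k$ count the distinct blocks containing $k$, and let $\mathcal L=\{k:r_k\le2r\}$. Then $|\mathcal L|\ge p/2$. Put $u=\sum_{k\in\mathcal L}\rho_k/b$.

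Suppose first that $u\le1/4$. The family with entries $1(k\in S)R_{S,k}/\tau^2$ is consistent, with $t=e_k$ and squared norm $\rho_k/\tau^2$. Apply (1) to its multiples with $a=\Gamma e_k$, and sum over $k$. With $\lambda=|\mathcal L|/p$, this gives
$$\frac A{\tau^2}\ge\frac b{p^2}\sum_k\frac1{\rho_k}\ge\frac{\lambda^2}u+\frac{(1-\lambda)^2}{1-u}=1+\frac{(\lambda-u)^2}{u(1-u)}\ge\frac43 .$$

Now suppose that $u>1/4$. We use the entropy method for shadow bounds, in the manner of Chung, Graham, Frankl and Shearer (1986). List a random block in random order as $(L_1,\dots,L_b)$. Given $L_1=k$, the other entries are exchangeable and take at most $(b-1)!\,r_k$ joint values. Successive conditional entropies decrease, so
$$H(L_b\mid L_1=k,L_2,\dots,L_{b-1})\le\frac{\log\{(b-1)!\,r_k\}}{b-1}.$$
The number $\kappa$ is the expected conditional probability of the realized $L_b$ given the other entries. Jensen's inequality therefore gives
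$$\kappa\ge\sum_k\frac{\rho_k}b\{(b-1)!\,r_k\}^{-1/(b-1)}\ge\tfrac14\{2(b-1)!\,r\}^{-1/(b-1)} .$$

In either case, Lemma A.1 and (3) yield
$$1/\operatorname{eff}\ge(1-p^{-1})(1+c_1r^{-1/(b-1)})$$
for some $c_1\in(0,1/3]$ depending only on $b$. If $c$ is small enough, then $p^{-1}\le c_1r^{-1/(b-1)}/4$, and the lower bound follows.

*Construction.* Let $q=\lfloor(r/2)^{1/(b-1)}/6\rfloor$. If $q<b$, then $r$ is bounded and the assertion holds on enlarging $c'$. Otherwise, taking $c\le1$ ensures $p\ge6q$. Divide the treatments into $M=3\lfloor p/(3q)\rfloor$ cells, each of size between $q$ and $2q$.

There is an absolute constant $\gamma>0$ such that every even order of at least four admits a connected cubic graph with Laplacian spectral gap at least $\gamma$ (see Hoory, Linial and Wigderson 2006). Identify the cells with the edges of such a graph on $2M/3$ vertices. At each vertex, form a group $G$ from the three incident cells. Choose $G$ with probability $|G|/(2p)$, and then choose a uniform subset of $G$ of size $b$.

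Each treatment lies in at most $2(6q)^{b-1}\le r$ distinct blocks. Each $q_T$ is a mixture of uniform distributions on sets of size at least $3q-b+1$, so $\kappa=O(1/q)$. Furthermore,
$$C=\sum_G\frac{|G|}{2p}\,\frac{b-1}{|G|-1}\,\Gamma_G\succeq\frac{b-1}p\,\Lambda,\qquad \Lambda=\tfrac12\sum_G\Gamma_G .$$

For $x\in\mathbb R^p$, let $m_G$ be its group means and $\bar m$ their average. A treatment $k$ on the edge $GG'$ satisfies
$$(x_k-m_G)^2+(x_k-m_{G'})^2\ge(m_G-m_{G'})^2/2 .$$
Summing and using the spectral gap gives $q\gamma\sum_G(m_G-\bar m)^2\le4x^\top\Lambda x$. Hence
$$\sum_k(x_k-\bar m)^2=x^\top\Lambda x+\tfrac12\sum_G|G|(m_G-\bar m)^2\le(1+12/\gamma)\,x^\top\Lambda x .$$

The eigenvalues of $\Lambda$ on contrasts are thus bounded away from zero. Since $I-\Lambda$ has rank at most $p/q$, all but $p/q$ of them equal one. It follows that $\operatorname{tr}\Lambda^+\le p+O(p/q)$ and $\delta=O(1/q)$. The upper bound in (3) finishes the proof. ∎

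**Proof of Theorem 4.4.** Part (i) follows from Theorem 3.1(ii) and (2).

For (ii), put $N=n/2$. Choose $J\to\infty$ with $J^6p/N\to0$ and $J^2\delta\to0$. Fix symmetric functions $d_1,d_2,\dots$ on $\mathbb R^{b-1}$ that are dense, in the uniform norm, among the symmetric continuous functions of compact support. Order them so that $d_j$ is bounded by $j$ and is $j$-Lipschitz. Write $D$ for the function defining $D_T$ in (10). Constants below may depend on $b$ and the law of $(\xi_k)$.

Let $\check\theta$ be the raw means from the first run. Then
$$\sum_k\rho_kE(\check\theta_k-\theta_k)^2=O(p/N).\tag{14}$$
In each block of that run, designate one treatment $k$. Let $Z_i$ be the vector of residuals $X_{il}-\check\theta_l$ for the other treatments, and put $Y_i=X_{ik}-\check\theta_k-\bar Z_i$. Choose $\hat D$ among $d_1,\dots,d_J$ to minimize
$$N^{-1}\sum_i\{d_j(Z_i)^2-2Y_id_j(Z_i)\}.$$

With $\theta$ in place of $\check\theta$, the summands are i.i.d. Their mean is $\|d_j-D\|_2^2-\|D\|_2^2$ and their standard deviation is $O(J^2)$. By (14), the expected maximum deviation of the criterion from this mean is
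$$O\big(J^3/\sqrt N+J^2\sqrt{p/N}\big)=o(1).$$
Hence $E\|\hat D-D\|_2^2\to0$.

On the second run, evaluate the second line of (10) at $y=v$. Use $X$ in the linear term, and replace $D_T$ by $\hat D(X_T-\check\theta_T)$. Average over blocks and multiply by $(p-1)/b$. Given the first run, the nonlinear terms form bounded transfers. The estimator is therefore unbiased for $\Gamma\theta$, with finite variance, throughout $\mathcal P$.

Compare it with the version that uses the true $D$ and $\theta$. Let
$$\Delta_T=E\{\hat D(X_T-\check\theta_T)-D(\xi_T)\}^2,$$
where $X$ is independent of the first run. Then $\Delta_T=O(J^2)$ uniformly in $T$. The Lipschitz bound and (14) give
$$\sum_S\pi_S\sum_{k\in S}\Delta_{S\setminus k}=O(J^2p/N)+O\big(E\|\hat D-D\|_2^2\big)=o(1).$$

Given the first run, the difference between the two versions is a centred sum of independent terms. Also $|v_k-v^T|^2\le4+2|z_k-z^T|^2$. By (12), its mean square, normalized as in $\mathcal R$, is at most a constant times
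$$\sum_S\pi_S\sum_{k\in S}|v_k-v^{S\setminus k}|^2\Delta_{S\setminus k}=o(1)+O(J^2\delta)=o(1).$$

Finally, interchange the two runs and average the two estimators. The versions with the true $D$ and $\theta$ are independent and unbiased, and their average has $\mathcal R=\|F(v)\|^2/b$. By (13) and the triangle inequality, the constructed estimator has $\limsup\mathcal R\le\tau^2$. Part (i) supplies the reverse inequality. ∎
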